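\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\CB{{\cal B}}
\def\CC{{\cal C}}
\def\CE{{\cal E}}
\def\CL{{\cal L}}
\def\CR{{\cal R}}
\def\vs{\vskip 0.2cm}
\def\n{\noindent}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Lifetime of the tree-type phase in dilute\\ Erd\H os--R\'enyi matrix models\footnote{{\bf MSC: 05C80, 60K35, 82C26, 60B20}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random graph with $n$ vertices and edge probability $c/n$ is weighted by $\exp(gc^{1-q}Y)$, where $Y$ counts $q$-step walks and $q\ge2$. The cumulant expansion of this model converges term by term to a series over tree-type diagrams with a positive radius of convergence $g_c$, but the limiting free energy is infinite for every $g>0$. We determine when the series describes a metastable state, and how long this state lives.

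Let $c\to\infty$ with $c^2\log n=o(n)$, and start the Metropolis dynamics from the empty graph. If $g>g_c$, the graph collapses to a dense one in bounded time. If $0<g<g_c$, there is a sharp threshold $c=\Gamma^{-1}\log n$ with an explicit $\Gamma=\Gamma(g)$. When $c$ is below it by a constant factor, the collapse time is bounded. When $c$ is above it by a constant factor, the graph spends a time of order $e^{c\Gamma}/n$ in a state whose free energy is the sum of the series. In this case we prove an Eyring--Kramers formula with an explicit prefactor. The limit law of the collapse time is exponential for $q\ge3$, and is an infinite convolution of exponential laws for the two-star model $q=2$.
\end{abstract}

{\it Key words:} tree-type diagrams, exponential random graphs, metastability

\section{Random graphs, tree-type series and graph collapse}

Let $A=(A_{ij})$ be the adjacency matrix of the random graph $G(n,p)$ on $V=\{1,\dots,n\}$, with $p=c/n$. We identify a graph with its matrix and with its set of edges. Fix $q\ge 2$ and put
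\begin{equation}
Y(A)=\sum_{i,j=1}^n (A^q)_{ij},\qquad U(A)=g\,c^{1-q}\,Y(A).
\end{equation}
Khorunzhiy \cite{K08} introduced $\bE e^{U}$ as a discrete counterpart of a matrix integral. He proved that for $1\ll c\ll n$ the $k$-th cumulant of $c^{1-q}Y$, divided by $nc$, tends to $2^{k-1}d_k^{(q)}$, where $d_k^{(q)}$ counts certain tree-type diagrams. In \cite{K22} he computed these numbers by means of a Pr\"ufer code. Thus the termwise limit of $(nc)^{-1}\log\bE e^U$ is
\begin{equation}\label{F}
F(g)=\sum_{k\ge1}2^{k-1}d_k^{(q)}\frac{g^k}{k!},\qquad d_k^{(q)}=q^k\big((q-1)k+1\big)^{k-2}.
\end{equation}
The radius of convergence of this series is $g_c=1/(2eq(q-1))$.

For $g>0$ the passage to the limit is only formal: the contribution of the complete graph shows that $(nc)^{-1}\log \bE e^U\to\infty$. This is the degeneracy of exponential random graphs. For $q=2$ the measure $\mu(A)\propto e^{U(A)}\bP(A)$ is the two-star model \cite{PN}, whose collapse in the sparse regime is observed in the simulations of \cite{AC}. So what does the series (\ref{F}) describe, and what happens at $g_c$?

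For a related model with triangles, Burda, Jurkiewicz and Krzywicki \cite{BJK} argued from perturbation theory and simulations that the diagrams describe a phase protected by a barrier. The rigorous results on metastability known to us concern dense graphs. Bhamidi, Bresler and Sly \cite{BBS} proved lower bounds $e^{\Omega(n)}$ on escape times. Bresler, Nagaraj and Nichani \cite{BNN} proved fast mixing inside a phase, and found metastable states created by a single vertex. We have not found in the literature a sharp asymptotic formula for a lifetime in these models. In this paper we obtain one for the walk model.

Put $z=p/(1-p)$ and, for a pair of vertices $e$,
\begin{equation}\label{r}
r_e(A)=z\exp\{U(A+e)-U(A-e)\}.
\end{equation}
In the Metropolis dynamics $(A_t)_{t\ge0}$, an absent edge $e$ is inserted at rate $\min(1,r_e)$ and a present one is deleted at rate $\min(1,1/r_e)$. This process is reversible with respect to $\mu$. Unless stated otherwise, it starts from the empty graph. A {\it hub} is a vertex of degree at least $n/4$. Let $\sigma$ be the first time at which there is a hub, and let the {\it collapse time} $\tau$ be the first time at which there are at least $n^2/4$ edges. Throughout the paper,
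\begin{equation}\label{range}
n\to\infty,\qquad c\to\infty,\qquad c^2\log n=o(n).
\end{equation}

For $0<g<g_c$, let $\rho$ be the smallest positive root of $\rho=\exp(2qg\rho^{q-1})$. Put
$$
h=q^{-1}\log\rho,\qquad \kappa=(q-1)h,\qquad\text{so that}\quad 0<q\kappa<1 .
$$
Let $y_*$ be the root of $\log y=\kappa(y-1)$ that is greater than one. The barrier is
\begin{equation}
\Gamma=\rho\, I(y_*),\qquad I(y)=y\log y-y+1-\frac\kappa2(y-1)^2,
\end{equation}
and the prefactor is
\begin{equation}
\Lambda=\frac1{2\pi}\sqrt{(1-\kappa)(\kappa y_*-1)}\ e^{G(y_*)-G(1)},
\end{equation}
where
\begin{equation}\label{G}
G(y)=h\Big(y^2\sum_{a=1}^{q-2}\alpha_a+y\,\alpha_{q-1}+\frac y2\,Q(y)\Big)+\frac{y\,s(y)^2}{2(1-\kappa)},
\qquad \alpha_a=\frac a{1-q\kappa}-\frac1{1-\kappa}.
\end{equation}
Here $s(y)=h(1+(q-2)y)$, while $Q(y)=1$ for $q=2$ and $Q(y)=2y+(q-3)y^2$ for $q\ge3$.

\vs
{\bf Theorem 1.} {\it Fix $q\ge2$ and $g>0$, and assume (\ref{range}).

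(a) Suppose that $g>g_c$, or that $g<g_c$ and $\limsup c\Gamma/\log n<1$. Then $\bP(\tau\le C)\to1$ for some constant $C$.

(b) Suppose that $g<g_c$ and $\liminf c\Gamma/\log n>1$. Put
$$
\lambda=\Lambda\, n\, e^{-c\Gamma},
$$
and let $\CE_0,\CE_1,\dots$ be independent exponential variables of mean one. Then $\lambda\sigma\to\CE_0$, and
\begin{equation}\label{law}
\lambda\tau\to\CE_0\quad (q\ge3),\qquad\qquad
\lambda\tau\to\sum_{k\ge0}\theta^k\CE_k,\quad \theta=y_*^{-2(1-\kappa)/(1-2\kappa)}\quad(q=2).
\end{equation}
The convergence holds in distribution, and the expectations converge as well.}

\vs
{\bf Theorem 2.} {\it Under the conditions of Theorem 1(b), there is a set of graphs $\Omega=\Omega_n$ such that
\begin{equation}\label{free}
\frac1{nc}\log\bE\big(e^{U}{\bf 1}_\Omega\big)\to F(g).
\end{equation}
If $t=t_n\ge c^2$ and $\lambda t\to0$, then the total variation distance between the law of $A_t$ and $\mu(\,\cdot\,|\,\Omega)$ tends to zero, and $Y(A_t)/(nc^q)\to F'(g)$ in probability.}

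\vs
{\it Remark.} The value $I(y_*)$ decreases with $\kappa$ and is positive at $\kappa=1/q$, so $\Gamma$ is bounded away from zero. Hence, when $c/\log n$ exceeds a constant depending on $q$, the radius of convergence of (\ref{F}) is exactly the border of metastability. We do not treat the boundary cases $g=g_c$ and $c\Gamma\sim\log n$, nor values of $c$ outside (\ref{range}).

\vs
The collapse begins when one vertex acquires more than $y_*$ times the typical degree. In Section 2 we construct $\Omega$ and show that the dynamics quickly forgets its initial state there. In Section 3 we find the law of one degree up to a factor $1+o(1)$. Section 4 follows a vertex beyond the barrier and proves Theorem 1(a). The proofs are completed in Section 5 and in the Appendix. The letters $C$ and $\gamma$ denote positive constants that may change from line to line, and w.h.p.\ means with probability tending to one.

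\section{Restricted ensemble}

The description of a metastable state by a conditioned Gibbs measure goes back to Penrose and Lebowitz \cite{PL}. Our coupling is a weighted version of the path coupling used in \cite{BBS}, and the study of one vertex in the field of the others is close in spirit to the cavity argument of \cite{BNN}. The weights are needed because, for $c$ of order $\log n$, a typical graph contains vertices of abnormally large degree.

We construct all processes on one probability space. Each pair $e$ carries two independent Poisson processes of unit intensity on $[0,\infty)\times[0,1]$, the birth marks and the death marks. The second coordinate of a mark is its height. A birth mark inserts $e$ if its height is at most $r_e$, and a death mark deletes $e$ if its height is at most $1/r_e$. Since $r_e(A)$ increases with $A$, this construction preserves inclusion of graphs.

In Sections 2, 3 and 5 the conditions of Theorem 1(b) are in force; in particular, $\log n=O(c)$. For later use we allow $g$ to depend on $n$ and converge to a point of $(0,g_c)$. The quantities $\rho,\kappa,\Gamma,\dots$ are then taken at the current value of $g$.

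\subsection{Rates and the set $\Omega$}

Let $D_i$ be the degree of $i$, and let $w_a(i)$ be the number of $a$-step walks from $i$. Put
$$
m=\rho c,\qquad v_a(i)=w_a(i)/m^a,\qquad y_i=D_i/m,\qquad \varphi(y)=e^{\kappa(y-1)} .
$$
Then $U=\frac h2m^{1-q}Y$ and $I'(y)=\log(y/\varphi(y))$. The function $I$ decreases on $[0,1]$, vanishes at $1$, increases on $[1,y_*]$ and decreases afterwards.

For $ij\notin A$, the difference $Y(A+ij)-Y(A)$ counts the walks that use $ij$. Those that use it exactly once give
\begin{equation}\label{rlow}
r_{ij}\ge \frac cn\exp\Big\{2gc^{1-q}\sum_{a+b=q-1}w_a(i)w_b(j)\Big\}.
\end{equation}
Suppose that all degrees are $O(m)$. We also count the walks that use $ij$ exactly twice, in consecutive steps. Any other walk through $ij$ has at least four positions occupied by $i$ or $j$, and there are $O(m^{q-3})$ such walks. Since $m/n=o(1/m)$, we get
\begin{equation}\label{rexp}
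\log\frac{n r_{ij}}m=h\!\!\sum_{a+b=q-1}\!\!\big(v_a(i)v_b(j)-1\big)
+\frac h{2m}\sum_{a+b=q-2}\!\!\big(v_a(i)v_b(i)+v_a(j)v_b(j)\big)+o\Big(\frac1m\Big).
\end{equation}

Write $I_*=I(y_*)$ and choose $\gamma_0>0$ such that $\log n\le (I_*-5\gamma_0)m$ for large $n$. Choose $0<\eta_0<y_*-1$ such that $I\ge I_*-\gamma_0$ on $[y_*-\eta_0,y_*+\eta_0]$. Put
$$
K=y_*+\eta_0,\qquad N=\lfloor Km\rfloor,\qquad \delta=m^{-1/8},\qquad t_1=c^2,\qquad p_*=e^{-m(I_*-2\gamma_0)} .
$$
These choices give
\begin{equation}\label{pstar}
np_*\le e^{-3\gamma_0m},\qquad n^2p_*^2\le C\lambda e^{-\gamma_0m}.
\end{equation}
A vertex $j$ is {\it high} if $y_j>1+\delta$. We define $\Omega$ as the set of graphs in which

1) all degrees are at most $N$;

2) every vertex has at most $\delta^2m$ high neighbours;

3) there are at most $\delta^2n$ high vertices.

\n Let $\Omega^\circ\subset\Omega$ be defined in the same way, with $\delta^2/2$ in place of $\delta^2$ in 2) and 3). Both sets are closed under deletion of edges. Adding one or two edges to a graph of $\Omega^\circ$ can lead out of $\Omega$ only by violating 1). We put
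$$
\nu=\mu(\,\cdot\,|\,\Omega),\qquad \nu_D=\nu(\,\cdot\,|\,D_1=D),\quad 0\le D\le N .
$$

Let $A\in\Omega$. By (\ref{rexp}), $r_e\le Cm/n$ for all $e$, so every edge is deleted at rate one. Separating the walks that meet a high vertex after their start, we find
\begin{equation}\label{vup}
v_a(i)\le y_i(1+\delta)^{a-1}+C\delta^2,\qquad 1\le a\le q .
\end{equation}
Let $B_i=\sum_{j:\,ij\notin A}r_{ij}$. High vertices $j$ contribute $O(\delta^2m)$ to this sum. For the others we use (\ref{rexp}) and (\ref{vup}). With a large constant $C_0$, this gives
\begin{equation}\label{Bup}
B_i\le m\varphi^+(y)\ \text{ if } y_i\le y+\delta^2,\qquad
\varphi^+(y)=\varphi(y)\exp\big\{\kappa\delta(1+(q-2)y)+C_0\delta^2\big\}.
\end{equation}

For $q=2$ we shall also need a {\it modified dynamics}. In it, the edges at vertex $1$ are removed at time zero and never inserted, and all $r_e$ are multiplied by a common factor $1+O(1/m)$. The bound (\ref{Bup}) and the arguments of the rest of this section apply to it without change.

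\subsection{Comparison with birth-and-death chains}

Let $Z$ be the chain on $\{0,\dots,N\}$ with birth rate $m\varphi^+(Z/m)$ for $Z<N$ and death rate $Z$. Let $\pi$ be its invariant law. By Stirling's formula, $\pi(D)=\exp\{-mI(D/m)+o(m)\}$ uniformly in $D$. This proves the first of the bounds
\begin{equation}\label{tails}
\pi\big(Z\ge (y_*-\eta_0)m-1\big)\le p_*,\qquad
\pi\big(Z\ge(1+\delta-\delta^2)m\big)\le e^{-\gamma m^{3/4}} .
\end{equation}
For the second, note that $\pi(D+1)/\pi(D)\le\varphi^+(y)/y$ at $y=D/m$. The function $\log(y/\varphi^+(y))$ is concave, and at $y=1+u\delta$ it equals
$$
\delta\big(u(1-\kappa)-(q-1)\kappa\big)+O(\delta^2).
$$
Since $q\kappa<1$, it exceeds $\gamma\delta$ on $[1+u\delta,y_*-\eta_0]$ for some fixed $u<1$. Multiplying the ratios over $(1-u-\delta)\delta m$ steps, and using the first bound beyond $y_*-\eta_0$, we obtain the second bound.

Let $S$ be a set of at most $\delta^2m$ vertices. For $j\in S$, let $D_j^S$ be the number of neighbours of $j$ outside $S$. Fix the state of all pairs except those joining $j$ to $V\setminus S$, and let $W(D)$ be the weight of the completions in $\Omega$ with $D_j^S=D$. Since $\Omega$ is closed under deletion, (\ref{Bup}) gives
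$$
(D+1)W(D+1)\le m\varphi^+(D/m)W(D).
$$
So the conditional law of $D_j^S$ under $\nu$ is stochastically smaller than $\pi$. Moreover, while $A_t\in\Omega$, the variable $D_j^S$ decreases at rate $D_j^S$ and increases at rate at most $m\varphi^+(D_j^S/m)$. No two of these variables jump together. We arrive at the following property.

\vs
\n{\bf (D)} {\it Let $S_0\subset S$. Start from $\nu$, and condition on the initial states and the marks of all pairs that meet $S_0$. Before the exit from $\Omega$, the processes $D_j^S$, $j\in S\setminus S_0$, are dominated by independent stationary copies of $Z$.}

\vs
\n The jump rates of $Z$ are $O(m)$. Hence a stationary copy visits a set $X$ before time $t_1$ with probability at most $Cm^3\pi(X)$.

\vs
{\bf Lemma 1.} {\it Start from $\nu$ or from any $\nu_D$. The probability that $A_t\notin\Omega^\circ$ at some time $t\in[0,t_1]$ preceding the exit from $\Omega$ is at most $\exp(-\gamma m^{3/2})$.}

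\vs
{\it Proof.} Call a vertex spoiled if it is high at some such time, and let $k=\lfloor\delta^2m/3\rfloor$. Fix $i$ and apply (D) with $S_0=\{1,i\}$. By (\ref{tails}), any $k$ given vertices outside $S_0$ are all spoiled with conditional probability at most $\exp(-\gamma m^{3/4}k)$.

At the times considered, a neighbour $j$ of $i$ is an initial neighbour, or else $ij$ has a birth mark of height at most $Cm/n$. The number of such $j$ is at most $N$ plus a Poisson variable of mean $Cmt_1$. So the expected number of their $k$-subsets is at most $(Cm^3)^k$. A union bound over these subsets and over $i$ takes care of condition 2), because $\log n=O(m)$.

If more than $\delta^2n/2$ vertices are spoiled, then a proportion at least $(\delta^2/4)^k$ of the $k$-subsets of $V\setminus\{1\}$ consist of spoiled vertices. Markov's inequality takes care of condition 3). \hfill$\Box$

\subsection{Coupling}

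Fix $0<\eta<\eta_0$. Put $D_\pm=\lfloor(y_*\pm\eta)m\rfloor$ and $\nu_\pm=\nu_{D_\pm}$.

\vs
{\bf Lemma 2.} {\it W.h.p., the process started from $\nu$ or from $\nu_-$ stays in $\Omega$ up to time $t_1$, and from then on coincides with the process started from the empty graph. The same is true for the modified dynamics started from $\nu_+$.}

\vs
{\it Proof.} Let $t_\circ$ be the first time at which $A_t\notin\Omega^\circ$ or $\max_jy_j\ge y_*-\eta/2$. The process belongs to $\Omega$ up to and including this time. By (D), vertices other than $1$ reach the level $y_*-\eta/2$ before $t_1$ with total probability at most $Cm^3np_*$. Under $\nu$ the same bound covers vertex $1$. Under $\nu_-$ we compare $D_1$ with the chain $Z$ started at $D_-$, which reaches that level before $t_1$ with probability at most
$$
Cm^3\,\pi\big(\lceil(y_*-\eta/2)m\rceil\big)/\pi(D_-)\to0 .
$$
Together with Lemma 1, this shows that $t_\circ>t_1$ w.h.p.

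Choose $\zeta>0$ with $q\kappa(1+\zeta)^2<1$. Let $\omega(y)=\exp\{C_1(y-1-\zeta/2)_+^3\}$, where $C_1$ is so large that
$$
\omega'(y)(y-\varphi(y))\ge2K^2\omega(y)\quad\text{for } 1+\zeta\le y\le y_*-\eta/2 .
$$
Let $A^0\subset A$ be the current states of the two processes. Put $\omega_k=\omega(y_k(A))$ and
$$
\CR=\sum_{kl\in A\setminus A^0}(\omega_k+\omega_l).
$$
We estimate the drift of $\CR$ before $t_\circ$. Each edge $f=kl$ leaves $A\setminus A^0$ at rate at least one. By (\ref{Bup}), the drift of $\omega_k$ is at most $\omega'(y_k)(\varphi(y_k)-y_k)+o(1)$. This is always at most $o(1)$, and it is at most $-2K^2\omega_k+o(1)$ if $y_k\ge1+\zeta$.

A pair $e=ij\notin A$ enters $A\setminus A^0$ at rate
$$
r_e(A)-r_e(A^0)\le r_e(A)\,\frac h2m^{1-q}\sum_{f\in A\setminus A^0}W(e,f),
$$
where $W(e,f)$ counts the $q$-step walks in $A+e$ that use both $e$ and $f$.

Fix $f=kl$ and sum over $e$. In each walk choose a passage through $f$ and a passage through $e$ with no passage through $e$ between them. There are $2q(q-1)$ choices for their positions and for the direction of $f$. Generate the remaining $q-1$ vertices outwards from $f$, beginning with the side that contains the chosen passage through $e$. An ordinary step from a vertex $i$ has at most $D_i+1$ choices, and the step along $e$ has total weight $B_i$. Both quantities are at most $m(\max(1,y_i)+o(1))$. In both cases the steps that land on a high vertex have total weight $O(\delta^2m)$. If no generated vertex is high, the weight $\omega_i+\omega_j$ of $e$ is at most $\omega_k+\omega_l$. Since $\omega$ is bounded, the new disagreements attributed to $f$ add at most
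$$
\big(q\kappa\max(1,y_k)\max(1,y_l)+o(1)\big)(\omega_k+\omega_l)
$$
to the drift.

If $y_k,y_l\le1+\zeta$, this gain is smaller than the loss caused by the deletion of $f$. Otherwise it is at most $K^2(\omega_k+\omega_l)$, and it is compensated by the drift of the larger weight. Thus the drift of $\CR$ is at most $-\gamma\CR$ before $t_\circ$, and
$$
\bP(A_{t_1}\ne A^0_{t_1},\ t_\circ>t_1)\le Cn^2e^{-\gamma t_1}\to0 .
$$
Lemma 2 is proved. \hfill$\Box$

\section{Degree of one vertex}

The probability $\nu(D_1=D)$ is a product of order $m$ ratios. To find the prefactor, we need each ratio with a relative error $o(1/m)$. We obtain it from a discrete integration by parts, of the kind used in Stein's method for Gibbs measures \cite{Ch}. Put
$$
\hat r_e=r_e\,{\bf 1}\{e\notin A,\ A+e\in\Omega\},\qquad \hat B_1=\sum_j\hat r_{1j},\qquad \CB(D)=\bE_{\nu_D}\hat B_1 .
$$
For every function $f$ of the graph,
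\begin{equation}\label{ibp}
\bE_\nu\big(A_ef(A)\big)=\bE_\nu\big(\hat r_e f(A+e)\big).
\end{equation}
Writing $\nu(D)$ for $\nu(D_1=D)$, we get in particular
\begin{equation}\label{bal}
(D+1)\,\nu(D+1)=\CB(D)\,\nu(D).
\end{equation}

{\bf Lemma 3.} {\it Uniformly in $0\le D<N$, with $y=D/m$,
\begin{equation}\label{B}
\CB(D)=m\varphi(y)\Big(1+\frac{G'(y)+\kappa/2+o(1)}m\Big),\qquad
\bE_{\nu_D}\big|\hat B_1-\CB(D)\big|=O(1).
\end{equation}
Moreover, $Y/(nm^q)\to1$ in $L^1(\nu)$.}

\vs
The proof occupies the next two subsections. We condition $\nu$ on the whole neighbourhood of vertex $1$, and $\bE$ and $\|\cdot\|_k$ refer to this conditional law. Identity (\ref{ibp}) remains true for pairs inside $V'=V\setminus\{1\}$. We write $O_2(1/m)$ for a variable whose $L^2$ norm is $O(1/m)$.

A quantity is {\it negligible} if it is $O(m^{-k})$ for every $k$. By Lemma 1, the event $A\notin\Omega^\circ$ has negligible probability. By (D), so does the event that a given $j\in V'$ is high, even if we also condition on the neighbourhood of one other vertex.

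\subsection{Fluctuations}

For a function $f$ on $V'$, let $\bar f$ be its average, and let
$$
(Pf)_i=\frac1m\sum_{j\in V'}A_{ij}f_j\quad (i\in V),\qquad \tn{f}_k=\big(\bE\,\overline{|f|^k}\big)^{1/k}.
$$
For $j\in V'$ put
$$
x_j=y_j-1,\qquad \xi_j=\frac1m\sum_{l\in V'\setminus\{j\}}(A_{jl}-\hat r_{jl}).
$$
We have $P1=1+x+O(1/m)$ on $V'$. Walks that visit vertex $1$ after their start contribute $O(1/m)$ to $v_a$. Therefore, for $a\ge1$,
\begin{equation}\label{vlin}
v_a(j)=1+\sum_{b=0}^{a-1}(P^bx)_j+O(1/m),\qquad
v_a(1)=y+\sum_{b=1}^{a-1}(P^bx)_1+O(1/m).
\end{equation}

{\it Step 1: the noise.} We claim that
\begin{equation}\label{noise}
\|\xi_j\|_4=O(m^{-1/2})\quad(j\in V'),\qquad \|(P\xi)_i\|_2=O(1/m)\quad(i\in V).
\end{equation}
Consider a sum $M=\sum_ea_e(A_e-\hat r_e)$. For the first bound, take $a_e={\bf 1}\{j\in e\}$ on pairs inside $V'$, and put $L=m$. Then $M=m\xi_j$. For the second, take $a_{jl}=A_{ij}+A_{il}$ on pairs inside $V'\setminus\{i\}$, and put $L=m^2$. Then $M=m^2(P\xi)_i+O(m)$. In both cases $|M|$ and $\sum a_e\hat r_e$ are $O(L)$. By (\ref{ibp}),
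$$
\bE M^k=\bE\sum_ea_e\hat r_e\big(M(A+e)^{k-1}-M(A)^{k-1}\big),\qquad k=2,4.
$$
If $A\in\Omega^\circ$ and neither end of $e$ is high, then adding $e$ does not decrease any $\hat r_{e'}$ with $e'\ne e$. In this case $M(A+e)\le M(A)+3$. The other terms give a negligible contribution. Hence $\bE M^2\le CL$ and $\bE M^4\le CL(\bE M^2+1)\le CL^2$. This proves (\ref{noise}).

{\it Step 2: averaged bounds.} Let $T=h\sum_{b=0}^{q-2}(q-1-b)P^b$. Its constant coefficient is $\kappa$, and the sum of its coefficients is $q\kappa/2$. We substitute (\ref{rexp}) and (\ref{vlin}) into
$$
x_j=\xi_j+\frac1m\sum_{l\in V'\setminus\{j\}}\hat r_{jl}-1+O(1/m).
$$
If $j$ and $l$ are not high, then all $v_a(j)$ and $v_b(l)$ are at most $1+o(1)$ by (\ref{vup}). So the right-hand side of (\ref{rexp}) is at most $o(1)$, and
$$
|nr_{jl}/m-1|\le(1+o(1))\big((T|x|)_j+(T|x|)_l\big)+O(1/m).
$$
It follows that
\begin{equation}\label{E1}
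|x|\le|\xi|+(1+o(1))\big(T|x|+\overline{T|x|}\big)+\varepsilon,\qquad \max_j\|\varepsilon_j\|_4=O(1/m).
\end{equation}
Taylor's formula gives in addition
\begin{equation}\label{E2}
x=\xi+Tx+\overline{Tx}+R,\qquad
|R|\le C\Big((T|x|)^2+\overline{(T|x|)^2}+\frac1m+{\bf 1}\{A\notin\Omega^\circ\}\Big).
\end{equation}
Here the pairs forbidden by condition 1) are absorbed in $R$, because a vertex of degree $N$ has $x_j^2\ge\gamma$.

The restriction of $P$ to the vertices that are not high has row and column sums at most $1+\delta$. The remaining part of $Pf$ is bounded by $\sup|f|\,(K{\bf 1}_{\rm high}+P{\bf 1}_{\rm high})$. So for bounded $f$ we have $\tn{Pf}_k\le(1+\delta)\tn{f}_k$, up to a negligible term. Since $q\kappa<1$, inequality (\ref{E1}) gives $\tn{x}_4=O(m^{-1/2})$. Then $\tn{R}_2=O(1/m)$.

Applying $P$ to (\ref{E2}), we get at every vertex of $V$
\begin{equation}\label{E3}
Px=P\xi+PTx+\overline{Tx}\;P1+PR .
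\end{equation}
By the symmetry of $P$ on $V'$, for bounded $f$ we have $\overline{Pf}=\bar f+\overline{xf}+O(1/m)$. Hence $\overline{Tx}=\overline{TPx}+O_2(1/m)$ and $\bar x=\overline{Px}+O_2(1/m)$. Now (\ref{E3}) gives
$$
\tn{Px}_2\le(q\kappa+o(1))\tn{Px}_2+O(1/m).
$$
Thus $\tn{Px}_2$, $\|\bar x\|_2$ and $\|\overline{Tx}\|_2$ are all $O(1/m)$.

{\it Step 3: bounds at each vertex.} Suppose that adding one edge changes every $f_l$ by $O(1/m)$. H\"older's inequality and (\ref{ibp}) show that, for every $j\in V'$,
$$
\bE|(Pf)_j|^k\le\frac Cm\sum_l\bE A_{jl}|f_l|^k\le C\big(\tn{f}_k+1/m\big)^k .
$$
Taking $f=P^b|x|$ and using (\ref{E1}) with $\kappa<1$, we obtain
\begin{equation}\label{L4}
\max_{j\in V'}\|(P^b|x|)_j\|_4=O(m^{-1/2})\quad\text{for every fixed } b\ge0 .
\end{equation}
Taking $f=(T|x|)^2$ and $f=P^{b-1}x$, we see that $(PR)_j$ and $(P^bx)_j$, $b\ge2$, are $O_2(1/m)$. By (\ref{E3}), so is $(1-\kappa)(Px)_j$.

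At vertex $1$ we have $\|(Pf)_1\|_2\le K\max_j\|f_j\|_2$, since its neighbourhood is fixed. This bounds $(PR)_1$ and $(P^bx)_1$ for $b\ge2$, and (\ref{E3}) then bounds $(Px)_1$. In view of (\ref{vlin}) and (\ref{E2}), for $1\le a\le q$,
\begin{equation}\label{fine}
v_a(j)=1+x_j+O_2(1/m),\qquad v_a(1)=y+O_2(1/m),\qquad \xi_j=(1-\kappa)x_j+O_2(1/m).
\end{equation}
The first relation with $a=q$ proves the last assertion of Lemma 3. If $D<N$ and $j$ is not a neighbour of $1$, then (\ref{rexp}) gives
\begin{equation}\label{r1j}
n\hat r_{1j}/m=\varphi(y)\big(1+s(y)x_j\big)+O_2(1/m).
\end{equation}
Summing over $j$ and using $\bar x=O_2(1/m)$, we obtain the second relation of (\ref{B}).

\subsection{Mean values}

In the averages below, adjacent and forbidden pairs contribute $O(m/n)$ and a negligible term. Both are $o(1/m)$. Cubic Taylor remainders contribute $O(m^{-3/2})$, by (\ref{L4}) and (\ref{fine}).

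Put $\chi=1/(1-\kappa)$. By (\ref{ibp}), $\bE\xi_jx_j=m^{-2}\sum_l\bE\hat r_{jl}=(1+o(1))/m$. Hence (\ref{fine}) gives $\bE x_j^2=(\chi+o(1))/m$.

Let $\tilde\alpha_a=m\bE(\overline{v_a}-1)$. These numbers are bounded. The identity $\sum_{i\in V}v_a(i)=\sum_{i\in V}v_1(i)v_{a-1}(i)$ shows that $\tilde\alpha_a=\tilde\alpha_1+\tilde\alpha_{a-1}+\chi+o(1)$ for $a\ge2$. So
$$
\tilde\alpha_a=a\tilde\alpha_1+(a-1)\chi+o(1).
$$
Next, $\bE\bar\xi=0$. Expanding the exponential of (\ref{rexp}) to second order in this equality, we get
$$
\tilde\alpha_1=2h\sum_{a=1}^{q-1}\tilde\alpha_a+\kappa+\kappa^2\chi+o(1)=q\kappa\,\tilde\alpha_1+(q-1)\kappa\chi+o(1).
$$
These relations give $\tilde\alpha_a=\alpha_a+o(1)$, with $\alpha_a$ as in (\ref{G}).

Put $\hat v_0=1$ and $\hat v_a=y$ for $a\ge1$. Let $a\ge2$, $D\ge1$ and $f_j=v_{a-1}(j)-1$. By (\ref{ibp}) and (\ref{bal}),
$$
\bE_{\nu_D}\frac1D\sum_jA_{1j}f_j=\frac1{\CB(D-1)}\,\bE_{\nu_{D-1}}\sum_j\hat r_{1j}f_j(A+1j).
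$$
Counting the walks that begin with the new edge, we find $f_j(A+1j)=f_j(A)+v_{a-2}(1)/m+O(m^{-2})$. Together with (\ref{r1j}), this gives
$$
\bE v_a(1)=y+\frac ym\big(\alpha_{a-1}+\chi s(y)+\hat v_{a-2}\big)+o(1/m).
$$
This formula is trivially true for $D=0$. Finally, we expand (\ref{rexp}) with $i=1$ to second order and average over $j$. The coefficient of $1/m$ in $\CB(D)/(m\varphi(y))$ is
$$
h\Big(y\sum_{a=2}^{q-1}\big(\alpha_{a-1}+\chi s(y)+\hat v_{a-2}\big)+\sum_{b=1}^{q-1}\hat v_{q-1-b}\,\alpha_b+\frac12\sum_{a+b=q-2}\hat v_a\hat v_b\Big)+\frac\kappa2+\frac\chi2s(y)^2 .
$$
We have $\sum_{a+b=q-2}\hat v_a\hat v_b=Q(y)$ and $\sum_{a=2}^{q-1}\hat v_{a-2}=Q'(y)/2$. So this coefficient equals $G'(y)+\kappa/2$. Lemma 3 is proved. \hfill$\Box$

\subsection{Flux through the barrier}

Multiplying the ratios (\ref{bal}), we see that $\nu(D)$ is proportional to
$$
\frac{m^D}{D!}\exp\Big\{\frac{m\kappa}2(y-1)^2+G(y)+o(1)\Big\}.
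$$
We normalize by Laplace's method, with $I''(1)=1-\kappa$. For $y$ bounded away from zero this gives
$$
\nu(D)=(1+o(1))\sqrt{\frac{1-\kappa}{2\pi my}}\ e^{-mI(y)+G(y)-G(1)} .
$$
A second application of Laplace's method, with $I''(y_*)=1/y_*-\kappa<0$ and $\varphi(y_*)=y_*$, gives
\begin{equation}\label{cap}
\CC:=\Big(\sum_{D=D_-}^{D_+-1}\frac1{\nu(D)\CB(D)}\Big)^{-1}=(1+o(1))\,\Lambda e^{-mI_*}=(1+o(1))\,\frac\lambda n .
\end{equation}

\section{Growth of hubs}

In this section $g>0$ is arbitrary, and only (\ref{range}) is assumed. Let $V_0$ be a set of $n-o(n)$ vertices. The {\it bulk process} is the dynamics on $V_0$ with all other pairs kept absent. It is contained in $A_t$.

\subsection{Lower bound for the number of walks}

Fix $0\le\ell_0\le L$, and let $\ell(t)$ be the solution of
\begin{equation}\label{ode}
\ell'=\min\big(L,\exp(2qg\ell^{q-1})\big)-\ell,\qquad \ell(0)=\ell_0 .
\end{equation}

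{\bf Lemma 4.} {\it Let the bulk process start from a random graph $A_0$ with degrees at most $Cc$, and put $\Delta^0_j=(\ell_0-D_j/c)_+$. Suppose that $\max_j\bE((A_0/c)^b\Delta^0)_j\to0$ for every $b\ge0$. Then, for every fixed $t_*$ and $a<q$,
$$
\max_{j\in V_0}\bE\sup_{t\le t_*}\big(\ell(t)^a-c^{-a}w_a(j)\big)_+\to0 .
$$}

{\it Proof.} Replace the insertion rates by $\min(r_e,Lc/n)$ and the deletion rates by one. This only decreases the graph. Up to time $t_*$ it is then contained in the graph $\tilde A$ formed by $A_0$ and the pairs that have a birth mark of height at most $Lc/n$ before $t_*$. Let $\Delta_j(t)=\sup_{u\le t}(\ell(u)-D_j(u)/c)_+\le L$. The identity
$$
\ell^a-c^{-a}w_a=\ell^{a-1}(\ell-w_1/c)+(A/c)(\ell^{a-1}-c^{1-a}w_{a-1})
$$
gives, by induction,
\begin{equation}\label{def}
\sup_{u\le t}(\ell^a-c^{-a}w_a)_+\le C\sum_{b<a}(\tilde A/c)^b\Delta(t).
\end{equation}

Condition on $A_0$ and let $\phi(t)=\bE(\Delta(t)\,|\,A_0)$. The variables $\Delta_k(t)$ decrease with the birth marks. The entries of $\tilde A^b$ increase with them and do not depend on the death marks. By the Harris inequality for Poisson processes \cite{LP}, the two are negatively correlated. Walks with a repeated vertex contribute $O(1/c)$ to the expected row sums of $(\tilde A/c)^b$, and in the other walks the edges are independent. Hence the conditional expectation of (\ref{def}) is at most $CH^q\phi(t)+o(1)$. Here $H=1+A_0/c+J/n$, and $J$ is the all-ones matrix.

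The degree satisfies $dD_j=(B_j-D_j)\,dt+dM_j$, where $B_j$ is now the sum of the truncated rates and $M_j$ is a martingale with variance $O(c)$. We compare this equation with (\ref{ode}), using (\ref{rlow}), the Lipschitz property of $u\mapsto\min(L,e^u)$, and Doob's inequality. The result is
$$
\phi(t)\le\Delta^0+o(1)+C\int_0^tH^q\phi(u)\,du,\qquad\text{so}\qquad \phi(t_*)\le e^{Ct_*H^q}(\Delta^0+o(1)).
$$
The row and column sums of $H$ are bounded. By assumption, $\max_j\bE(H^k\Delta^0)_j\to0$ for each $k$. The lemma follows. \hfill$\Box$

\vs
Take a bounded time interval, and a number $\ell>0$ smaller than the minimum of $\ell(t)$ on it. Let $W\subset V_0$ consist of the vertices $j$ such that, in the bulk process, $w_a(j)\ge(\ell c)^a$ throughout this interval for all $a<q$. By Lemma 4, $\max_j\bP(j\notin W)\to0$. In particular, $|W|=n-o(n)$ w.h.p.

Condition on the bulk process, and let $i\notin V_0$. If $i$ has $Z$ neighbours in $W$, then $w_a(i)\ge Z(\ell c)^{a-1}$. By (\ref{rlow}), on our interval the number of these neighbours dominates a chain with death rate $Z$ and birth rate
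\begin{equation}\label{chain}
(|W|-Z)\min\Big(1,\frac cn\varphi_\ell(Z/c)\Big),\qquad
\varphi_\ell(\zeta)=\exp\big\{2g\ell^{q-1}+2g(q-1)\ell^{q-2}\zeta\big\}.
\end{equation}
The chains for different $i$ use different marks, so they are independent. For $g<g_c$ we have $\varphi_\rho(\rho y)=\rho\varphi(y)$.

\vs
{\bf Lemma 5.} {\it Let $|W|=n-o(n)$, and let $\varphi_\ell(\zeta)>\zeta$ for all $\zeta\ge\zeta_0$. Suppose that $\zeta_0=0$, or that the chain (\ref{chain}) starts at or above $\zeta_1c$, where $\zeta_1>\zeta_0$. Then the time it takes to reach $n/4$ is bounded in probability.}

\vs
{\it Proof.} For $\zeta_0c\le Z\le n/4$ the birth rate is at least $(1+\gamma)Z$. For bounded $Z/c$ this follows by compactness, and for large $Z/c$ from the growth of $\varphi_\ell$. So the jump chain has a uniform upward drift. W.h.p.\ it does not fall below $\zeta_0c$, and before leaving the interval it visits each point $O(1)$ times on average. The sum of the reciprocals of the birth rates is at most $C(1+\int_0^\infty d\zeta/\varphi_\ell(\zeta))<\infty$. \hfill$\Box$

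\subsection{From hubs to a dense graph}

Put $k_0=\lceil c\log^2n\rceil$.

\vs
{\bf Lemma 6.} {\it (i) If $e$ contains a hub, then $r_e\ge e^{\gamma n/c^2}$. Hence an edge at a hub is deleted during a time $t$ with probability at most $n^2te^{-\gamma n/c^2}$. For $q=2$, both statements hold with $n/c$ in place of $n/c^2$.

(ii) Suppose that the initial graph has a hub if $q\ge3$, or at least $k_0$ hubs if $q=2$. Then $\tau\le6$ w.h.p., uniformly in the initial graph.}

\vs
{\it Proof.} Walks that return to a hub $i$ at every second step show that $w_{q-1}(i)\ge(n/5)^{\lfloor q/2\rfloor}$, even after the removal of one edge. Since $n/c^2\gg\log n$, part (i) follows from (\ref{rlow}).

Let $q\ge3$ and let $i$ be a hub. Let $S$ be the set of $j$ such that $ij$ has a birth mark in $[0,3]$. W.h.p., $|S|\ge0.9n$, and all vertices of $S$ are adjacent to $i$ during $[3,6]$. During the same time $S$ w.h.p.\ spans at least $\gamma nc$ edges: these are the pairs with a birth mark of height at most $z$ in $[0,3]$ and no death mark in $[0,6]$. Thus
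$$
w_{q-2}(i)\ge|S|^{(q-1)/2}\quad (q \text{ odd}),\qquad
w_{q-2}(i)\ge\gamma nc\,|S|^{(q-4)/2}\quad (q\text{ even}).
$$
For $j,l\in S$, the walks that begin with $l,j,i$ now give $r_{jl}\ge e^{\gamma n/c^2}$. So at time $6$ a proportion at least $1-e^{-3}-o(1)$ of the pairs inside $S$ are edges w.h.p. This is more than $n^2/4$ edges.

Let $q=2$. By (i) and the Chernoff bound, w.h.p.\ every vertex has degree at least $k_0/2$ during $[1,2]$. Then all $r_e\ge\exp(\gamma\log^2n)$, and at time $2$ a proportion at least $1-e^{-1}-o(1)$ of all pairs are edges. \hfill$\Box$

\subsection{Proof of Theorem 1(a)}

Let $V_0$ omit $\lceil n/\log n\rceil$ vertices, and take $\ell_0=0$. By Lemma 6, it suffices to show that w.h.p.\ at least $k_0$ of the omitted vertices become hubs in bounded time.

If $g>g_c$, then $\exp(2qg\ell^{q-1})>\ell$ for all $\ell\ge0$, and so $\ell(t)\to L$. Choose $\ell$ so large that $\varphi_\ell(\zeta)>\zeta$ for all $\zeta\ge0$, and take $L=\ell+1$. By Lemma 5, on a sufficiently long interval each of the independent chains (\ref{chain}) reaches $n/4$ with probability at least $1/2$. This is enough.

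If $g<g_c$, take $L>\rho$, so that $\ell(t)\to\rho$. Fix $\zeta_1>\zeta_0>\rho y_*$. For $\ell<\rho$ close to $\rho$, we have $\varphi_\ell(\zeta)>\zeta$ for all $\zeta\ge\zeta_0$. Put
$$
\vartheta(\zeta)=\epsilon+\big(\log(\zeta/\varphi_\ell(\zeta))\big)_+ ,\qquad \epsilon>0 .
$$
The integral of $\vartheta$ over $[0,\zeta_1]$ tends to $\Gamma$ as $\epsilon\to0$ and $\ell\to\rho$.

In (\ref{chain}), multiply the rate of the jump $k\to k+1$ by $e^{\vartheta(k/c)}$, and divide the rate of the reverse jump by the same factor. The new chain has drift at least $\gamma c$ on $[0,\zeta_1c]$. So it reaches $\zeta_1c$ in bounded time with probability at least $1/2$. Its total jump rate exceeds the original one by
$$
c\,(e^\vartheta-1)(\varphi_\ell-\zeta e^{-\vartheta})+o(c)\ge-o(c).
$$
Hence, on the paths that reach $\zeta_1c$ in bounded time, the density of the original law with respect to the new one is at least $\exp\{-c\int_0^{\zeta_1}\vartheta-o(c)\}$.

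We now use Lemma 5 and the assumption $\limsup c\Gamma/\log n<1$. With suitable $\epsilon$ and $\ell$, each chain reaches $n/4$ in bounded time with probability at least $n^{-1+\gamma}$. In the present case $k_0=O(\log^3n)$, so w.h.p.\ more than $k_0$ chains do so. Theorem 1(a) is proved. \hfill$\Box$

\section{Law of the collapse time}

We return to the conditions of Theorem 1(b). The number $\CC$ in (\ref{cap}) is the capacity of a one-dimensional chain, as in the potential-theoretic approach to metastability \cite{BH}. We use the equilibrium potential of this chain as a test function that is almost harmonic for the whole dynamics. A similar device is applied to diffusions in \cite{LS}.

\subsection{The first hub}

Let $\psi(D)=0$ for $D\le D_-$ and $\psi(D)=1$ for $D\ge D_+$. In between, let
$$
\psi(D+1)-\psi(D)=\frac{\CC}{\nu(D)\CB(D)} .
$$
Put $f=1-\sum_i\psi(D_i)$. By (D), $\bE_\nu|1-f|\le np_*\to0$. Denote the generator of the dynamics by $\CL$.

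\vs
{\bf Lemma 7.} {\it Uniformly over functions $\Phi$ with values in $[0,1]$ that are invariant under relabelling of vertices,
$$
\bE_\nu(f\,\CL\Phi)=\lambda\big(\bE_{\nu_+}\Phi-\bE_{\nu_-}\Phi+O(\eta)+o(1)\big).
$$
The constant in $O(\eta)$ does not depend on $\eta$.}

\vs
{\it Proof.} We first discard the jumps that leave $\Omega$. By Lemma 1, those from $\Omega\setminus\Omega^\circ$ contribute at most $n^3\exp(-\gamma m^{3/2})=o(\lambda)$. From $\Omega^\circ$ one can leave $\Omega$ only by adding an edge at a vertex $i$ of degree $N$. This happens at rate $O(m)$, and in such a state $|f|$ is at most the number of $j\ne i$ with $D_j>D_-$. By (D) and (\ref{pstar}), these jumps contribute at most $Cmn^2p_*^2=o(\lambda)$.

The remaining generator $\hat\CL$ is symmetric in $L^2(\nu)$. Therefore
$$
\bE_\nu(f\,\hat\CL\Phi)=-n\,\bE_\nu\big(\Phi\,\hat\CL\psi(D_1)\big).
$$
On the event $D_1=D$, relation (\ref{bal}) gives
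$$
\nu(D)\,\hat\CL\psi(D_1)=\CC\Big(\frac{\hat B_1}{\CB(D)}{\bf 1}\{D_-\le D<D_+\}-{\bf 1}\{D_-<D\le D_+\}\Big).
$$
By Lemma 3, replacing $\hat B_1/\CB(D)$ by one costs $O(1/m)$ for each of $2\eta m+O(1)$ values of $D$. After this replacement only the two end terms remain. It remains to apply (\ref{cap}). \hfill$\Box$

\vs
Let $\tau'$ be the hitting time of a set of graphs that is invariant under relabelling and disjoint from $\Omega$. The function $\Phi_t(A)=\bP_A(\tau'>t)$ satisfies $\partial_t\Phi_t=\CL\Phi_t$ on $\Omega$. We integrate the formula of Lemma 7 in time. By Lemma 2, we may replace the initial laws $\nu$ and $\nu_-$ by the empty graph. Uniformly for bounded $\lambda t$, this gives
\begin{equation}\label{key}
\bP(\tau'>t)=1-\lambda\int_0^t\big(\bP(\tau'>u)-\bP_{\nu_+}(\tau'>u)\big)\,du+O(\eta\lambda t)+o(1).
\end{equation}

We claim that $\sigma$ is bounded in probability when the initial law is $\nu_+$. Condition on the neighbourhood of vertex $1$, and take $V_0=V'$ and $\ell_0=\rho<L$. Then $\ell(t)\equiv\rho$, and the assumption of Lemma 4 follows from (\ref{L4}). So w.h.p.\ all but $o(c)$ initial neighbours of vertex $1$ belong to $W$. The claim follows from Lemma 5 with $\zeta_0=\rho(y_*+\eta/3)$, $\zeta_1=\rho(y_*+\eta/2)$ and $\ell$ close to $\rho$.

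Since $\lambda\to0$, the term with $\nu_+$ in (\ref{key}) is $o(1)$ for $\tau'=\sigma$. We apply Gronwall's inequality, and let $n\to\infty$ and then $\eta\to0$. This gives $\bP(\lambda\sigma>t)\to e^{-t}$. For $q\ge3$, Lemma 6 shows that $\sigma\le\tau\le\sigma+6$ w.h.p., which proves the first relation of (\ref{law}).

By monotonicity and the Markov property,
$$
\bP(\sigma>t+u)\le\bP(\sigma>t)\,\bP(\sigma>u),
$$
and the same holds for $\tau$. So for these two times, convergence in distribution implies convergence of expectations.

\subsection{The two-star model}

Let $q=2$. One hub no longer causes the collapse, but it lowers the barrier for the next one. Call a vertex {\it full} if it is adjacent to all others. Since $\lambda^{-1}\le e^{Cc}$ and $c=o(n/c)$, Lemma 6(i) shows that w.h.p.\ no edge at a hub is deleted during a time $O(1/\lambda)$. On this time scale we may therefore forbid such deletions. A hub then becomes full after a time whose mean is $O(\log n)$.

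Suppose that $k$ given vertices are kept full. Since $Y=\sum_iD_i^2$, the other $n-k$ vertices follow our dynamics with the same ratio $g/c$ and with $z$ replaced by $z_k=ze^{4gk/c}$. The parameters of this $k$-th model are
$$
c_k=(n-k)z_k/(1+z_k),\qquad g_k=gc_k/c .
$$
Let $k_1=\lfloor c^{1/3}\rfloor$. Uniformly for $k\le k_1$, we have $c_k=c+4gk+o(1)$ and
$$
c_k\Gamma(g_k)=c\Gamma(g)+4gk\,\frac{d(g\Gamma)}{dg}+o(1).
$$
To compute the derivative, we use
$$
g=\frac\kappa2e^{-2\kappa},\qquad g\Gamma=\frac\kappa2I_*,\qquad
I_*=(y_*-1)\Big(\frac\kappa2(y_*+1)-1\Big),\qquad \frac{dI_*}{d\kappa}=-\frac{(y_*-1)^2}2 .
$$
These relations give
$$
4g\,\frac{d(g\Gamma)}{dg}=-\frac{2\kappa(1-\kappa)(y_*-1)}{1-2\kappa}=\log\theta .
$$
So the rate of the $k$-th model is $(1+o(1))\lambda\theta^{-k}$. The results of Section 5.1 hold along every admissible sequence of parameters, hence uniformly for $k\le k_1$.

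Start the $k$-th model from the empty graph. Let $\tau_k$ be the first time at which the whole graph on $V$ has at least $n^2/4$ edges, so that $\tau_0=\tau$. Fix $k$ and apply (\ref{key}) to this model with $\tau'=\tau_k$.

Under $\nu_+$, vertex $1$ becomes full before time $t_1$ w.h.p. From then on the process dominates the $(k+1)$-th model started from the empty graph. In the other direction, making vertex $1$ full at time zero increases the process. On the remaining vertices it produces the modified dynamics with the factor $e^{4g/c}$. By Lemma 2, this merges w.h.p.\ with the $(k+1)$-th model started from the empty graph. Therefore, for bounded $\lambda u$,
$$
\bP(\tau_{k+1}>u)-o(1)\le\bP_{\nu_+}(\tau_k>u)\le\bP(\tau_{k+1}>u-t_1)+o(1).
$$
Since $\lambda t_1\to0$, solving (\ref{key}) and letting $\eta\to0$ gives
\begin{equation}\label{rec}
\bP(\lambda\tau_k>t)=\bP(\theta^k\CE_k+\lambda\tau_{k+1}>t)+o(1),
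\end{equation}
locally uniformly in $t$. Here $\CE_k$ is independent of $\tau_{k+1}$.

It remains to show that $\lambda\tau_k$ is small when $k$ is large. With $j\le k_1$ vertices kept full, the mean time until another hub appears is at most $2\theta^j/\lambda$. By monotonicity this holds from any initial state. For $k_1<j\le k_0$ we have $c_j\ge c_{k_1}$. Decreasing $z_j$ until $c_j=c_{k_1}$, we obtain the bound $2\theta^{k_1}/\lambda$. Hence the mean time needed to pass from $k$ to $k_0$ full vertices is at most
$$
\frac2\lambda\Big(\frac{\theta^k}{1-\theta}+k_0\theta^{k_1}\Big)+Ck_0\log n
=\frac1\lambda\Big(\frac{2\theta^k}{1-\theta}+o(1)\Big),
$$
because $k_0=O(c^3)$. By Lemma 6(ii), $\lambda\tau_k\to0$ in probability as $n\to\infty$ and then $k\to\infty$. Iterating (\ref{rec}), we get the second relation of (\ref{law}). Theorem 1 is proved. \hfill$\Box$

\subsection{The state before the collapse}

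Apply (\ref{key}) to the exit time from $\Omega$, and use Lemma 2. If $\lambda t\to0$, then w.h.p.\ the process started from $\nu$ does not leave $\Omega$ before time $t$. Until it does, it coincides with the stationary process generated by $\hat\CL$. For $t\ge t_1$ it also coincides w.h.p.\ with the process started from the empty graph. So the law of $A_t$ is within $o(1)$ of $\nu$ in total variation. By Lemma 3, $Y(A_t)/(nc^q)\to\rho^q$ in probability. To finish the proof of Theorem 2, we must identify this limit and prove (\ref{free}).

\section{Appendix. Lagrange formula and restricted free energy}

The equation for $\rho$ is the P\'olya equation of \cite{K08,K22}, taken at the point $2g$. The function $u=\log\rho$ satisfies $u=2qg\,e^{(q-1)u}$. By the Lagrange formula, the coefficient of $g^{k-1}$ in $\rho^q=e^{qu}$ is
$$
\frac{(2q)^{k-1}}{(k-1)!}\,q\,\big((q-1)k+1\big)^{k-2}=\frac{2^{k-1}d_k^{(q)}}{(k-1)!}.
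$$
Thus $F'(g)=\rho^q$. It follows that
\begin{equation}\label{Fexp}
F(g)=g\rho^q-\frac12(\rho\log\rho-\rho+1).
\end{equation}
Indeed, both sides vanish at $g=0$, and the partial derivative of the right-hand side in $\rho$ is zero.

The logarithm in (\ref{free}) equals $\bE_\nu U$ minus the relative entropy of $\nu$ with respect to $G(n,p)$. By Lemma 3, $\bE_\nu U=nc\,(g\rho^q+o(1))$. Since $G(n,p)$ is a product measure, the relative entropy is at least the sum of the relative entropies of the edge marginals. By (\ref{L4}), each edge has probability $(1+o(1))m/n$ under $\nu$. So this sum is $\frac{nc}2(\rho\log\rho-\rho+1+o(1))$. With (\ref{Fexp}), this gives the upper bound in (\ref{free}).

For the lower bound, consider $G(n,m/n)$. By the Chernoff bound, a given degree exceeds $N$ with probability at most $e^{-mI(K)}\le p_*$. Conditions 2) and 3) hold w.h.p.\ by the counting in Lemma 1, with the Chernoff bound in place of (\ref{tails}). So this graph belongs to $\Omega$ w.h.p.

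It also has $(1+o(1))nm/2$ edges w.h.p. The Blakley--Roy inequality \cite{BR} states that $Y\ge n\bar D^q$, where $\bar D$ is the average degree. Hence $U\ge nc\,(g\rho^q-o(1))$ on such graphs. On the same graphs, the density of $G(n,p)$ with respect to $G(n,m/n)$ is
$$
\exp\Big\{-\frac{nc}2\big(\rho\log\rho-\rho+1+o(1)\big)\Big\}.
$$
This gives the lower bound in (\ref{free}). Theorem 2 is proved. \hfill$\Box$

\end{document}
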